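\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}

\title{A short proof of the statistical rates of\\ kernel sum-of-squares transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muzellec, Vacher, Bach, Vialard and Rudi showed that a kernel sum-of-squares
estimator of smooth optimal transport maps attains the minimax rate up to an
arbitrarily small loss $\eps$ in the exponent. Their proof evaluates the
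semi-dual at a convexified version of the estimator, and ends with a case
analysis of two coupled nonlinear inequalities. We give a proof that needs none
of these steps. Along the optimal plan, the error of the maps is the gradient of
the slack in the dual constraint, and the Cauchy--Schwarz inequality controls
the gradient of a sum of squares by its value. The theorem then follows from one
inequality in one scalar unknown. The estimator and the smoothness of the
potentials are unchanged, and in dimension at least three the argument also
allows $\eps=0$.
\end{abstract}

\section{Introduction}

Optimal transport (OT) with the quadratic cost singles out one map between two
probability densities on $\R^d$, the gradient of a convex potential
\citep{brenier}. In statistics the densities are seen only through $n$ samples,
and one asks how well the map can be recovered. For maps with $m+1$ derivatives
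and $d\ge3$, \citet{hr} showed that the best possible squared $L^2$ error is
$n^{-(m+1)/(m+d/2)}$, up to logarithms in the upper bound. Their analysis rests
on the quadratic growth of the semi-dual functional, which has since become the
usual tool for estimators of the potentials \citep{vv,dnp}. Plug-in estimators
are handled by related stability bounds \citep{manole,bm}, which apply to exact
optimal couplings between estimated distributions.

A computable estimator comes from kernel sums of squares (SoS)
\citep{marteau,rudi}. \citet{vacher21} proved that the optimal slack in the dual
OT constraint is a sum of squares of Sobolev functions, and used this to
estimate the Wasserstein distance. The main theorem of \citet{source} states
that the same convex program, with a smaller regularizer, estimates the maps at
the rate $n^{-(m+1)/(m+d/2+\eps)}$ when $m$ is large. Their proof also goes
through the semi-dual. Since the estimated potentials need not be convex, they
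are first moved towards the true ones, and the distortion caused by this move is
bounded. This produces two coupled inequalities between the error and the norms
of the estimator, which are solved in three cases. A later journal article by
the same authors \citep{vacher24} treats a program closer to the semi-dual, by
means of a new stability result for that functional. We know that article only
through its abstract, and our detailed comparison is with the 2021 proof.

\paragraph{Contributions.} We prove the theorem of \citet{source} without
leaving the linear dual problem.
\begin{enumerate}
\item \textbf{A direct argument.} The earlier proof uses the estimated sum of
squares as a certificate of non-negativity. We differentiate it. This bounds the
errors of both maps at once, whether or not the estimated potentials are convex.
The error and all the norms are then controlled by a single quantity $D$, which
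satisfies $D\lesssim\lambda+\sqrt{\lambda D}$, where $\lambda$ is the
regularizer.
\item \textbf{A slightly stronger statement.} Only Sobolev spaces of integer
order appear, the bound holds for every $n\ge2$, and the loss $\eps$ can be
removed when $d\ge3$.
\end{enumerate}
No lemma of \citet{source} is used, and the auxiliary estimates are proved in
Appendix~\ref{app:proofs}. The original statement needs two corrections: the
smoothness of the potentials up to the boundary must be assumed, and the rates
faster than $1/n$ that it allows for $d=1$ must be excluded.
Remarks~\ref{rem:reg} and~\ref{rem:one} explain both, and
Appendix~\ref{app:scope} gives counterexamples.

\section{Notations and background}

Let $\mu,\nu$ be probability measures on $X,Y\subset\R^d$. We write
$Z=X\times Y$ and $\scal{f}{\mu}=\int f\,d\mu$. The Brenier potentials
$(f_*,g_*)$ minimize $\scal f\mu+\scal g\nu$ among continuous pairs whose
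\emph{slack} $f(x)+g(y)-x\cdot y$ is non-negative on $Z$.

\begin{assumption}[Smooth potentials]\label{ass}
The sets $X,Y$ are bounded, open and convex, and $\mu,\nu$ have densities
bounded away from zero on them. For an integer $m>d+1$, we have
$f_*\in H^{m+2}(X)$ and $g_*\in H^{m+2}(Y)$.
\end{assumption}

All of these properties are used in the proof of \citet{source}. Each Sobolev
space carries a fixed Hilbert norm equivalent to the usual one. The letter $C$
denotes constants that may depend on $\mu,\nu,m,\eps$ and these norms, but never
on $n$, $\delta$, $\lambda$ or the samples.

Let $\pi$ be the optimal plan. The slack of $(f_*,g_*)$ is $C^1$, is
non-negative on the open set $Z$, and vanishes $\pi$-almost everywhere. Its
gradient vanishes at the same points, so
\begin{equation}\label{eq:contact}
f_*(x)+g_*(y)=x\cdot y,\qquad \nabla f_*(x)=y,\qquad \nabla g_*(y)=x
\qquad \pi\text{-a.e.}
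\end{equation}

We use two classical tools. The first is the Sobolev inequalities on a bounded
convex open set $\Omega\subset\R^p$ \citep{adams}. If $k>p/2$, then
$\|ww'\|_{H^k}\le C\|w\|_{H^k}\|w'\|_{H^k}$ and
\begin{equation}\label{eq:sob}
\|w\|_\infty\le C\bigl(\|w\|_{L^2}+\|\nabla^kw\|_{L^2}\bigr).
\end{equation}
If $k>p/2+1$, then $H^k(\Omega)\subset C^1(\overline\Omega)$ and the same bound
holds for $\|\nabla w\|_\infty$. Functions with $\int_\Omega w=0$ satisfy the
Sobolev--Poincar\'e inequality $\|w\|_{L^q}\le C\|\nabla w\|_{L^2}$ for finite
$q$ with $1/q\ge1/2-1/p$, and for $q=\infty$ if $p=1$. The second tool is
Hoeffding's inequality in a separable Hilbert space \citep{pinelis}: i.i.d.\
vectors with $\|\xi_j\|\le B$ satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:hoeffding}
\Bigl\|\frac1n\sum_{j=1}^n\xi_j-\mathbb E\xi_1\Bigr\|
\le B\sqrt{\frac{8\log(2/\delta)}n}.
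\end{equation}

Since $Z\subset\R^{2d}$ and $m>d+1$, the space $H^m(Z)$ is a reproducing kernel
Hilbert space of $C^1$ functions. Let $\phi$ be its feature map. For a positive
self-adjoint operator $A$ of finite trace on $H^m(Z)$, put
$s_A(z)=\scal{\phi(z)}{A\phi(z)}_{H^m}$. The estimator is built on the following
representation, which \citet{source} also take as their starting point. Its
proof is recalled in Appendix~\ref{app:sos}.

\begin{theorem}[{\citealp[Theorem 5]{vacher21}}]\label{thm:sos}
Under Assumption~\ref{ass}, there is a positive operator $A_*$ of rank at most
$d$ such that $f_*(x)+g_*(y)-x\cdot y=s_{A_*}(x,y)$ on $Z$.
\end{theorem}

Let $z_j=(x_j,y_j)$, $1\le j\le n$, be independent with law $\mu\otimes\nu$, and
let $\hat\mu,\hat\nu$ be the empirical measures of the $x_j$ and of the $y_j$.
For $\lambda>0$, the estimator $(\hat f,\hat g,\hat A)$ is a solution of
\begin{equation}\label{eq:est}
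\begin{split}
\min_{f,\;g,\;A\succeq0}\quad&\scal f{\hat\mu}+\scal g{\hat\nu}
+\lambda\bigl(\tr A+\|f\|_{H^{m+2}(X)}^2+\|g\|_{H^{m+2}(Y)}^2\bigr)\\
\text{subject to}\quad&f(x_j)+g(y_j)-x_j\cdot y_j=s_A(z_j),\qquad1\le j\le n.
\end{split}
\end{equation}
The triple $(f_*,g_*,A_*)$ is feasible. A solution exists, because projecting on
the spans of the kernel functions at the samples reduces \eqref{eq:est} to a
coercive problem in finite dimension.

\section{Minimax rates from the dual slack}

By \eqref{eq:contact}, the gradient of the slack of any smooth pair $(f,g)$ is
\[
\bigl(\nabla f(x)-y,\ \nabla g(y)-x\bigr)
=\bigl(\nabla f(x)-\nabla f_*(x),\ \nabla g(y)-\nabla g_*(y)\bigr)
\qquad\pi\text{-a.e.}
\]
This is the error of the two maps. On the other hand, the integral of the slack
against $\pi$ is the excess of the dual objective over its minimum. So we need
to bound the gradient of the slack by its value, and for a sum of squares this
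is immediate.

\begin{lemma}\label{lem:cs}
We have $\|s_A\|_{H^m}\le C\tr A$, and $|\nabla s_A|^2\le C\,(\tr A)\,s_A$
everywhere on $Z$.
\end{lemma}

\begin{proof}
Diagonalize $A=\sum_iw_i\otimes w_i$, so that $s_A=\sum_iw_i^2$ and
$\tr A=\sum_i\|w_i\|_{H^m}^2$. As $\|w_i^2\|_{H^m}\le C\|w_i\|_{H^m}^2$, the
first bound holds, and the series converges in $H^m$ and hence in $C^1$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\nabla s_A|^2=4\Bigl|\sum_iw_i\nabla w_i\Bigr|^2
\le4s_A\sum_i|\nabla w_i|^2,
\end{equation}
and $|\nabla w_i|\le C\|w_i\|_{H^m}$.
\end{proof}

For $n\ge2$, $\delta\in(0,1)$ and $\eps\in[0,1)$, set
\[
\alpha=\frac{m+1}{m+d/2+\eps},\qquad\beta=\frac{m-d}{2d},\qquad
\eta=\sqrt{\frac{\log(2/\delta)}{2n}},\qquad
\rho=\Bigl(\frac{\log(n/\delta)}n\Bigr)^{\beta}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\eps\in[0,1)$ satisfy $d/2+\eps>1$. For
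every large enough constant $C_1$, there is a constant $C_2$ with the following
property. For each $n\ge2$, $\delta\in(0,1)$ and
$\lambda\ge\eta^{2\alpha}+C_1\rho$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\nabla\hat f-\nabla f_*\|_{L^2(\mu)}^2+\|\nabla\hat g-\nabla g_*\|_{L^2(\nu)}^2
\le C_2\min(1,\lambda).
\end{equation}
This applies in particular to the regularizer of \citet{source},
\begin{equation}\label{eq:lambdan}
\lambda_n=\Bigl(\frac{\log(2/\delta)^2}n\Bigr)^{\frac{m+1}{m+d/2+\eps}}
+C_1\Bigl(\frac{\log(n/\delta)}n\Bigr)^{\frac{m-d}{2d}}.
\end{equation}
If $m\ge3d$, the right side of \eqref{eq:main} is at most
$C(\log(2/\delta)^2/n)^\alpha$ for $\lambda=\lambda_n$, and at most
$C(\log(2/\delta)/n)^\alpha$ for $\lambda=\eta^{2\alpha}+C_1\rho$.
\end{theorem}

For $d\ge2$ this covers every $\eps\in(0,1)$. The remaining parameters, $d=1$
and $\eps\le1/2$, are settled in Remark~\ref{rem:one}.

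\begin{proof}
Put $u=\hat f-f_*$ and $v=\hat g-g_*$, and let $a\ge0$ be the square root of the
left side of \eqref{eq:main}. With $s=s_{\hat A}\ge0$, define the residual $r$
by
\[
\hat f(x)+\hat g(y)-x\cdot y=s(x,y)+r(x,y).
\]
From \eqref{eq:contact},
\begin{equation}\label{eq:identities}
a=\|\nabla s+\nabla r\|_{L^2(\pi)},\qquad
\scal{s+r}\pi=\scal u\mu+\scal v\nu.
\end{equation}
Finally, let
\[
N=1+\tr\hat A+\|\hat f\|_{H^{m+2}}^2+\|\hat g\|_{H^{m+2}}^2,\qquad
D=\scal s\pi+\lambda N,
\]
and let $N_*$ be the constant defined like $N$ from $(f_*,g_*,A_*)$. We bound
the residual, the error and the sampling noise in terms of $D$. The optimality
of the estimator will then give $D\le C\lambda$.

\paragraph{Bounding the residual.} The constraints say that $r$ vanishes at the
samples, and Lemma~\ref{lem:cs} gives $\|r\|_{H^m}\le CN$. The following
standard estimate is proved in Appendix~\ref{app:zeros}.

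\begin{lemma}\label{lem:zeros}
With probability at least $1-\delta/3$, every $r\in H^m(Z)$ that vanishes at
$z_1,\dots,z_n$ satisfies $\|r\|_\infty\le C\rho\|r\|_{H^m}$ and
$\|\nabla r\|_\infty\le C\sqrt\rho\,\|r\|_{H^m}$.
\end{lemma}

Since $\rho\le\lambda/C_1$, for $C_1$ large enough we obtain
\begin{equation}\label{eq:residual}
\|r\|_\infty\le\lambda N/4\le D/4,\qquad\|\nabla r\|_\infty\le\sqrt\lambda\,N.
\end{equation}

\paragraph{Bounding the error.} The first identity in \eqref{eq:identities},
Lemma~\ref{lem:cs} and \eqref{eq:residual} give
\begin{equation}\label{eq:error}
\sqrt\lambda\,a\le C\sqrt{\lambda N\scal s\pi}+\lambda N\le CD.
\end{equation}

\paragraph{Bounding the noise.} Let
$F=\scal u{\mu-\hat\mu}+\scal v{\nu-\hat\nu}$ and
$\theta=\frac{d/2+\eps-1}{m+1}\in(0,1)$. The next lemma is Hoeffding's
inequality in a suitable norm; see Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
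Fix $\tau>0$. With probability at least $1-\delta/3$, every $u\in H^{m+2}(X)$
satisfies
\[
|\scal u{\mu-\hat\mu}|\le C\eta\,\tau^{-\theta}
\bigl(\|\nabla u\|_{L^2(\mu)}+\tau\|u\|_{H^{m+2}}\bigr),
\]
where $C$ does not depend on $\tau$. The same holds for $\nu$ on $Y$.
\end{lemma}

We take $\tau=K\sqrt\lambda$ for a constant $K$. Since $\alpha=1/(1+\theta)$, we
have $\eta\le\lambda^{(1+\theta)/2}$. Also
$\|u\|_{H^{m+2}}+\|v\|_{H^{m+2}}\le C\sqrt N$. Using \eqref{eq:error} and
$\lambda N\le D$,
\begin{equation}\label{eq:noise}
F\le CK^{-\theta}\sqrt\lambda\,\bigl(a+K\sqrt{\lambda N}\bigr)
\le CK^{-\theta}\bigl(D+K\sqrt{\lambda D}\bigr),
\end{equation}
with $C$ independent of $K$. Fix $K$ so that $CK^{-\theta}\le1/4$ in the last
expression. The three events used so far hold together with probability at least
$1-\delta$.

\paragraph{Combining the bounds.} Comparison with $(f_*,g_*,A_*)$ in
\eqref{eq:est} gives $\lambda N\le\lambda N_*-\scal u{\hat\mu}-\scal v{\hat\nu}$.
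Adding the second identity in \eqref{eq:identities}, we get
\begin{equation}\label{eq:basic}
D\le\lambda N_*+\|r\|_\infty+F
\le\lambda N_*+\frac D2+\frac K4\sqrt{\lambda D}.
\end{equation}
Hence $D\le C\lambda$, and \eqref{eq:error} gives $a^2\le C\lambda$. Moreover
$a^2\le CN\le CD/\lambda\le C$. This proves \eqref{eq:main}.

The choice \eqref{eq:lambdan} is allowed because $\log(2/\delta)>1/2$. If
$m\ge3d$, then $\beta\ge1>\alpha$, and the last two claims follow from
$\min(1,\rho)\le C\eta^{2\alpha}$. This is clear if $\eta\ge1$. Otherwise
$\rho\le C(\log n/n)^\beta+C\eta^{2\beta}\le C\eta^{2\alpha}$, because
$\beta>\alpha$ and $\eta^2\ge1/(4n)$.
\end{proof}

\paragraph{Discussion and remarks.} We first place the argument among earlier
ones, and then discuss the range of the statement.

\begin{remark}[Origin of the ideas]
As in \citet{source}, we compare with $(f_*,g_*,A_*)$, control the residual by
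its zeros, and bound the noise by combining Hilbert-space concentration with a
Sobolev interpolation estimate. The first bound of Lemma~\ref{lem:cs} comes from
\citet{rudi}. The second is the sum-of-squares form of the inequality
$|\nabla h|^2\le2\|\nabla^2h\|_\infty h$ for non-negative functions on the whole
space \citep{glaeser}; unlike that inequality, it holds up to the boundary of a
domain. Inequality \eqref{eq:basic} is a ``basic inequality'' in the sense of
\citet{vdg}, and norms that depend on the regularizer are familiar from kernel
ridge regression \citep{cdv}.

What we add is \eqref{eq:error} and the choice of $D$. Inequality
\eqref{eq:error} replaces the semi-dual, its growth lemma, the convexifying
interpolation and the distortion bound. Its only cost is the gradient half of
Lemma~\ref{lem:zeros}, which comes from the same computation as the other half.
Working with $D$ replaces the coupled system and its three cases.
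\end{remark}

\begin{remark}[Removing $\eps$]
For $d\ge3$ and $m\ge3d$, Theorem~\ref{thm:main} with $\eps=0$ bounds the error
by $C(\log(2/\delta)/n)^{(m+1)/(m+d/2)}$ with probability at least $1-\delta$.
This is the rate in the lower bound of \citet{hr}, with no logarithm of $n$.
\citet{source} ask whether it can be reached in the first remark after their
theorem.
\end{remark}

\begin{remark}[Smoothness up to the boundary]\label{rem:reg}
\citet{source} assume densities with Lipschitz derivatives up to order $m$ on
convex domains, and invoke regularity theory to obtain $f_*,g_*\in H^{m+2}$.
This implication is correct for smooth, uniformly convex domains
\citep{caffarelli,urbas}, but corners can destroy it \citep{jhaveri}. We have
therefore put its conclusion in Assumption~\ref{ass}. Some such hypothesis is
needed in any proof: for the uniform measures on a square and a disc, the
claimed rate itself fails when $m$ is large (Appendix~\ref{app:corner}).
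\end{remark}

\begin{remark}[Dimension one]\label{rem:one}
Let $d=1$. For $\eps=1/2$, the bound \eqref{eq:main} still holds, and so do the
last two claims of Theorem~\ref{thm:main} when $m\ge4$. For $\eps<1/2$ and
$\lambda=\lambda_n$, the bound $C_2\lambda_n$ holds if $m=3$. If $\eps<1/2$ and
$m\ge4$, then $\lambda_n=o(1/n)$ and the bound is false, even for uniform
measures on an interval. These three facts are proved in
Appendix~\ref{app:one}. Thus, under Assumption~\ref{ass}, we obtain the original
statement for every $(d,m,\eps)$ for which it is true.
\end{remark}

\appendix

\section{Additional proofs}\label{app:proofs}

Lemmas~\ref{lem:zeros} and~\ref{lem:noise} both follow by rescaling
\eqref{eq:sob}. We use that a convex set is mapped into itself by every
homothety of ratio $t\in(0,1]$ centered at one of its points.

\subsection{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}

This is a sampling inequality of the kind proved by \citet{nww}. The rescaling
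argument is classical; see \citet{kns} for its use with random points.

\begin{proof}
Cubes are closed and parallel to the axes. Let $c_0>0$ be a lower bound for the
density of $\mu\otimes\nu$, put $\kappa=\log(3n/\delta)/n$, and define $h$ by
$c_0(h/2)^{2d}=\kappa$. Then $\rho/C\le h^{m-d}\le C\rho$. In a grid of side
$h/2$, each cube contained in $Z$ has mass at least $\kappa$. There are at most
$1/\kappa\le n$ such cubes, and each misses the sample with probability at most
$e^{-n\kappa}=\delta/(3n)$. So, with probability at least $1-\delta/3$, every
cube of side $h$ in $Z$ contains a sample, and hence a zero of $r$.

Suppose that $w\in H^m(Z)$ has a zero in every cube of side $h_0$ in $Z$, where
$h_0$ is small. Shrinking a fixed cube of $Z$ towards any given point shows that
this point is within $Ch_0$ of a zero. Thus
$\|w\|_\infty\le Ch_0\|\nabla w\|_\infty$, and \eqref{eq:sob} gives
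\[
\|w\|_\infty+\|\nabla w\|_\infty
\le Ch_0\|\nabla w\|_\infty+C\|\nabla^mw\|_{L^2}.
\]
Fix $h_0$, depending only on $Z$ and $m$, so that $Ch_0\le1/2$ here. The first
term on the right is then absorbed by the left side.

If $t=h/h_0\le1$, apply this to $w(\zeta)=r(z+t(\zeta-z))$, for any $z\in Z$.
Evaluating at $\zeta=z$ gives
\[
|r(z)|+t|\nabla r(z)|\le C\|\nabla^mw\|_{L^2}\le Ct^{m-d}\|r\|_{H^m}.
\]
Both claims follow, since $m\ge d+2$ implies $t^{m-d-1}\le t^{(m-d)/2}$. If
$t>1$, then $\rho\ge1/C$, and both claims follow from
$H^m(Z)\subset C^1(\overline Z)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
Subtracting the mean is a bounded operation on $H^{m+2}(X)$ that changes neither
$\scal u{\mu-\hat\mu}$ nor $\nabla u$. So we may work in the subspace
$\{\int_Xu=0\}$, with the Hilbert norm
\[
\|u\|_\tau^2=\|\nabla u\|_{L^2(\mu)}^2+\tau^2\|u\|_{H^{m+2}}^2.
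\]
Define $q>2$ by $d/q=d/2+\eps-1$. The Sobolev--Poincar\'e inequality and the
lower bound on the density give $\|u\|_{L^q}\le C\|\nabla u\|_{L^2(\mu)}$. If
$\tau\le1$, put $t=\tau^{1/(m+1)}$ and apply \eqref{eq:sob} to
$w(\zeta)=u(x+t(\zeta-x))$, for any $x\in X$. As $\|w\|_{L^2}\le C\|w\|_{L^q}$,
\[
|u(x)|\le C\bigl(t^{-d/q}\|u\|_{L^q}+t^{m+2-d/2}\|u\|_{H^{m+2}}\bigr)
\le C\tau^{-\theta}\|u\|_\tau,
\]
where we used $t^{-d/q}=\tau^{-\theta}$ and $t^{m+2-d/2}=t^\eps\tau^{1-\theta}$.
If $\tau>1$, the same conclusion follows from $|u(x)|\le C\|u\|_{H^{m+2}}$. Thus
evaluation at $x$ is represented by a vector of norm at most $C\tau^{-\theta}$.
Apply \eqref{eq:hoeffding}, with $\delta/3$ in place of $\delta$, to the vectors
that represent evaluation at $x_1,\dots,x_n$.
\end{proof}

The same proof works for $d=1$ and $\eps=1/2$, with $q=\infty$ and $\theta=0$.

\subsection{Proof of Theorem~\ref{thm:sos}}\label{app:sos}

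The argument is that of \citet{vacher21}.

\begin{proof}
The maps $\nabla f_*$ and $\nabla g_*$ are $C^1$ up to the boundary, hence
Lipschitz. By \eqref{eq:contact} and continuity, they are mutually inverse
between $\overline X$ and $\overline Y$. As $f_*$ is convex, it follows that
$\nabla^2f_*\succeq cI$ for some $c>0$. With $x'=\nabla g_*(y)$, the optimal
slack at $(x,y)$ is $f_*(x)-f_*(x')-\nabla f_*(x')\cdot(x-x')$. By Taylor's
formula, this equals $|M(x,x')^{1/2}(x-x')|^2$, where
\[
M(x,x')=\int_0^1(1-t)\,\nabla^2f_*\bigl(tx+(1-t)x'\bigr)\,dt\succeq\frac c2I.
\]
The integrand is bounded in $H^m(X\times X)$ uniformly in $t$, as one sees by
integrating first in the variable whose coefficient is at least $1/2$. So
$M\in H^m$. For $m>d+1$, the space $H^m$ in dimension $2d$ is stable under
composition on the left with smooth functions, and on the right with
bi-Lipschitz $H^m$ changes of variables. (Both facts follow from the chain rule,
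H\"older's inequality and the Gagliardo--Nirenberg inclusions
$L^\infty\cap H^k\subset W^{j,2k/j}$.) Hence the $d$ coordinates $w_i$ of
$M(x,x')^{1/2}(x-x')$ lie in $H^m(Z)$ as functions of $(x,y)$. Take
$A_*=\sum_iw_i\otimes w_i$.
\end{proof}

\section{Proofs for Remarks~\ref{rem:reg} and~\ref{rem:one}}\label{app:scope}

This appendix is not needed for Theorem~\ref{thm:main}. We keep the notation of
its proof.

\subsection{A square and a disc}\label{app:corner}

Let $\mu,\nu$ be uniform on a square $X$ and a disc $Y$ in $\R^2$. The maps
$\nabla f_*,\nabla g_*$ cannot both be $C^1$ up to the boundary. Otherwise they
would be mutually inverse on the closures, and the derivative of $\nabla f_*$ at
a corner would be a linear map sending a quadrant onto a half-plane.

Take $m\ge9$, $\eps\in(0,1)$ and $\delta=1/2$, so that $\lambda_n$ is of order
$n^{-\alpha}$. The pair $(|x|^2/2,|y|^2/2)$ has slack $|x-y|^2/2$, a sum of
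squares. Comparing with it in \eqref{eq:est} gives $\lambda_nN\le C\sqrt N$, so
$\sqrt N\le C/\lambda_n$. Suppose that $a^2\le C_2\lambda_n$ had positive
probability for all large $n$, and let $f_k$ be the value of $\hat f$ on one
such sample of size $n=2^k$. Then $e_k=\nabla f_{k+1}-\nabla f_k$ satisfies
\[
\|e_k\|_{H^3}\le C\|e_k\|_{L^2}^{1-\frac3{m+1}}\|e_k\|_{H^{m+1}}^{\frac3{m+1}}
\le C\lambda_{2^k}^{\frac12-\frac9{2(m+1)}}.
\]
These bounds are summable, so $\nabla f_*\in H^3(X)\subset C^1(\overline X)$.
The same holds for $\nabla g_*$, a contradiction.

\subsection{Dimension one}\label{app:one}

\paragraph{The case $\eps=1/2$.} Now $\theta=0$, and Lemma~\ref{lem:noise} with
$\tau=\sqrt\lambda$ gives $F\le C\sqrt\lambda\,a+C\sqrt{\lambda D}$. The small
factor needed in \eqref{eq:basic} must come from \eqref{eq:error} instead. It
suffices to show that for each $\gamma>0$, once $C_1$ is large enough,
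\begin{equation}\label{eq:small}
\lambda a^2\le26\gamma D^2+C_\gamma\lambda D.
\end{equation}
Indeed, a small fixed $\gamma$ then gives $F\le D/4+C\sqrt{\lambda D}$, and the
proof ends as before. Its last paragraph needs only $\beta>\alpha$, which here
means $m\ge4$.

If $\lambda\ge1$, then \eqref{eq:small} follows from $a^2\le CN\le CD$. Let
$\lambda<1$, so that $\rho\le1/C_1$. The embedding
$H^m(Z)\subset C^1(\overline Z)$ is compact, so Ehrling's lemma gives
$\|\nabla w\|_\infty^2\le\gamma\|w\|_{H^m}^2+C_\gamma\|w\|_{L^2}^2$. Sum this
over the $w_i$ of Lemma~\ref{lem:cs}, and use
$s\le|s+r|+|r|\le C(\sqrt N+\rho N)$. For $C_1$ large,
\[
\sum_i|\nabla w_i|^2\le\gamma N+C_\gamma(\sqrt N+\rho N)\le3\gamma N+C_\gamma',
\qquad\|\nabla r\|_\infty^2\le C\rho N^2\le\gamma\lambda N^2.
\]
By \eqref{eq:identities} and \eqref{eq:cs},
$\lambda a^2\le8\lambda(3\gamma N+C_\gamma')\scal s\pi+2\gamma\lambda^2N^2$,
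which implies \eqref{eq:small}.

\paragraph{The case $\eps<1/2$, $m=3$.} Here $\rho=\log(n/\delta)/n\ge\eta^2$,
so $\lambda_n\ge\eta^2+(C_1-1)\rho$. The previous case applies to this
regularizer.

\paragraph{The case $\eps<1/2$, $m\ge4$.} Let $\mu=\nu$ be uniform on $(0,1)$,
so that $f_*=x^2/2$ and $g_*=y^2/2$, and fix $\delta=1/4$. Since
$\beta>\alpha>1$, we have $\rho=o(\lambda_n)$ and $\lambda_n=o(1/n)$ for every
$C_1$. Put $b=\frac1n\sum_j(y_j-x_j)$. The pair $((x+b)^2/2,\ y^2/2-by)$ has
slack $(x-y+b)^2/2$, so it is feasible with bounded norms and trace. Its value
of $\scal f{\hat\mu}+\scal g{\hat\nu}$ is that of $(f_*,g_*)$ minus $b^2/2$.
With this competitor, the first inequality in \eqref{eq:basic} becomes
\[
D+b^2/2\le C\lambda_n+\|r\|_\infty+F.
\]
Apply Lemma~\ref{lem:zeros}, and Lemma~\ref{lem:noise} with $\theta=0$ and
$\tau=\lambda_n$. For large $n$, with probability at least $3/4$, we get
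$\|r\|_\infty\le D/4$ and $F\le C\eta a+D/4$, hence
$b^2\le C(\lambda_n+\eta a)$. If $a^2\le C_2\lambda_n$ also held with
probability at least $3/4$, we would have
$nb^2\le C(n\lambda_n+\sqrt{n\lambda_n})=o(1)$ with probability at least $1/2$.
This contradicts the central limit theorem for $b$.

\end{document}
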